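\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\cert}{\mathrm{cert}}
\newcommand{\soft}{\operatorname{soft}}

\title{\bf Certified Stabilization of False Discovery Rate Procedures: Sharp Bounds without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized procedures for false discovery rate (FDR) control can return different discoveries on the same data. The FDR Stabilizer of Sun, Cai and Zhong aggregates repeated runs. Their main theorem compares its FDR and power with those of one run, and is informative when the aggregated scores almost separate signals from nulls. We show that the FDR half of this theorem is false as stated, and we prove a stronger theorem for a modified rule, the Certified Stabilizer. Our bounds hold for any number of runs and need neither a gap between scores nor a lower bound on power. With $p$ features, $s$ signals and a fraction $\Delta$ of misordered null--signal pairs, the ranking error $p\Delta$ improves to the optimal order $\sqrt{p\Delta/s}$ when runs make order $s$ discoveries. Under a monotone likelihood condition the ranking error is zero, however weak the signals. The rule keeps the original deterministic limit when the number of discoveries varies little between runs. In general some randomness must remain, and we determine how much. Finally, for Lasso knockoffs with an independent Gaussian design and bounded effects, we prove that stabilization strictly lowers the limiting FDR and strictly raises the limiting power.
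\end{abstract}

\section{Introduction}

A list of discoveries is hard to trust if it changes with the random seed. This happens with several widely used methods for controlling the false discovery rate \citep{BH}, including Model-X knockoffs \citep{Candes} and data splitting \citep{Dai}. One would like to combine many runs into a reproducible list that is as accurate as a single run.

Existing methods meet parts of this goal. Stability selection \citep{MB} thresholds selection frequencies and bounds the expected number of false positives. \citet{RB} apply the e-BH procedure \citep{WR} to averaged e-values, which preserves FDR control but can lose much of the power. \citet{LR} recover power when the data can be resampled under each null. The multiple data splitting of \citet{Dai} is justified under a ranking consistency condition. More recently, \citet{Ramdas} preserves the FDR exactly by reporting fractional allocations in place of a set, and \citet{SM} bound the reproducibility of bagged selectors. The closest work to ours is \citet{SCZ}, hereafter SCZ. Their FDR Stabilizer ranks features by an aggregated score and keeps as many as an average run does. Their Theorem~1 states finite-sample bounds on both the FDR and the power, relative to an arbitrary base procedure.

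This paper corrects and strengthens that theorem. First, we give a Gaussian example that satisfies its hypotheses and in which the FDR of the Stabilizer tends to one. Second, we introduce the Certified Stabilizer, which departs from a single run only as far as the runs themselves justify. It satisfies bounds smaller than those claimed by SCZ, with a square-root ranking error and no separation between scores. We also obtain correct bounds for the original rule. Third, we prove lower bounds for the ranking error and for the randomness that must remain. Finally, we treat weak signals, where a constant fraction of pairs is misordered and the remainder in SCZ diverges. We prove finite-sample guarantees under a monotone likelihood condition, and strict asymptotic gains for Lasso knockoffs.

Section~\ref{sec:background} fixes the setting and gives the counterexample. Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states its properties, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the supplement that follows.

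\section{Model Settings and Backgrounds}\label{sec:background}

The features $1,\dots,p$ are divided into a set $S$ of $s\ge1$ signals and a set $N$ of nulls. A selection $\hat S$ has
\[
\FDR=\E\frac{|\hat S\cap N|}{|\hat S|\vee1},\qquad \Pow=\E\frac{|\hat S\cap S|}{s}.
\]
The ratio in the first expectation is the false discovery proportion (FDP). We write $\cD$ for the data and $\PP_*,\E_*$ for probability and expectation given $\cD$.

A base procedure is run $M$ times, independently given $\cD$. Run $m$ produces statistics $T_i^{(m)}$, their ranks $\pi_m(i)$ in decreasing order, and a selection $\hat S_m=\{i:\pi_m(i)\le\hat s_m\}$. Call $U_i^{(m)}=(T_i^{(m)},\pi_m(i),\hat s_m)$ the record of feature $i$. A fixed function $g$ gives the aggregated scores, which we assume to be integrable given the data:
\[
g_i=g(U_i^{(1)},\dots,U_i^{(M)}),\qquad \eta_i=\E_*g_i .
\]
Examples are the mean or median statistic, the average e-value, and the selection frequency $M^{-1}\sum_m\one\{i\in\hat S_m\}$. Ties among the $g_i$ are always broken uniformly at random.

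List the features as $o_1,\dots,o_p$ in decreasing order of $\eta$, with a fixed rule for ties, and put $\Top_k=\{o_1,\dots,o_k\}$. Order statistics $g_{(k)},\eta_{(k)}$ are decreasing in $k$, and equal $+\infty$ at $k=0$ and $-\infty$ at $k=p+1$. Define
\[
D=\#\{(r,r'):r<r',\ o_r\in N,\ o_{r'}\in S\},\qquad \rho=\E D/s .
\]
Thus $\rho$ is the expected number of nulls ranked ahead of a randomly chosen signal.

\subsection{The FDR Stabilizer}

Let $\bar s=\lceil M^{-1}\sum_m\hat s_m\rceil$. By Lemma~1 of SCZ, the FDR Stabilizer returns the set $\hat S^{\stab}$ of the $\bar s$ features with the largest $g_i$. With $\mu_i=\E_*T_i^{(1)}$, their analysis uses two conditions, in which we include the convention that there are no ties.

\begin{assumption}\label{a1}
Neither $\mu$ nor $\eta$ has ties, and the averages over $(i,j)\in N\times S$ of $\PP(\mu_i>\mu_j)$ and of $\PP(\eta_j<\eta_i,\ \mu_j>\mu_i)$ are at most $\delta$ and $b$, respectively.
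\end{assumption}

\begin{assumption}\label{a2}
For some $a,K_g>0$ and $\vartheta=\min\{1/2,1/a\}$, every $i$ satisfies
$\E_*\exp\{(M^{\vartheta}|g_i-\eta_i|/K_g)^a\}\le2$.
\end{assumption}

Every pair counted by $D$ falls in one of the two events in Assumption~\ref{a1}. That assumption therefore gives
\begin{equation}\label{eq:rho}
\rho\le p(\delta+b).
\end{equation}
Let $\gamma=\min_{i\in N,j\in S}|\eta_i-\eta_j|$. Under both assumptions and $\Pow^{\base}\ge\kappa>0$, Theorem~1 of SCZ asserts that, for a constant $c_a>0$,
\begin{gather}
\FDR^{\stab}\le\FDR^{\base}+\mathrm{Rem}/\kappa,\qquad
\Pow^{\stab}\ge\Pow^{\base}-\mathrm{Rem},\label{eq:scz}\\
\mathrm{Rem}=2p(\delta+b)+1/s+4p\exp\{-c_aM^{a\vartheta}(\gamma/K_g)^a\}.\notag
\end{gather}
Their Corollary~1 deduces asymptotic FDR control without loss of power when $p(\delta+b)\to0$, $s\to\infty$ and $M\gtrsim(\log p)^{1/(a\vartheta)}$.

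\subsection{Averaging the sizes can destroy FDR control}

If a ranking is perfect and there are $t$ signals, its first $k$ features have FDP
\[
\varphi_t(k)=\frac{(k-t)_+}{k\vee1}.
\]
This function is not convex in $k$. A rare but very long list adds little to the average FDP and a great deal to $\bar s$.

Consider data $Z\sim N(\theta,\Sigma)$ with $\Sigma_{ii}=1$ and $\Sigma_{ij}=1/2$ for $i\ne j$. Run $m$ draws an independent $Z^{(m)}\sim N(0,\Sigma)$ and forms $T^{(m)}=(Z+Z^{(m)})/\sqrt2$, the Gaussian analogue of the $z$-scores of a random half-sample. It then applies the Benjamini--Hochberg (BH) procedure at level $q$ to the $p$-values $1-\Phi(T_i^{(m)})$. Let $g_i$ be the mean of the $T_i^{(m)}$.

\begin{prop}\label{prop:counter}
In this model, fix $q\in(0,1)$ and take $M=p$, $s=\lfloor\sqrt p\rfloor$ and $\theta_i=\one\{i\in S\}\log p$. Assumptions~\ref{a1} and~\ref{a2} hold with $p(\delta+b)\to0$ and $\E\,\mathrm{Rem}\to0$. Moreover $\FDR^{\base}\le q$ and $\Pow^{\base}\to1$. Nevertheless $\FDR^{\stab}\to1$.
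\end{prop}

So the FDR claims in Theorem~1 and Corollary~1 of SCZ fail. The occasional long lists of BH under equicorrelation are known \citep{Finner}. \citet[Section~5]{Ramdas} uses the same mechanism to show that raw selection frequencies do not control his fractional FDR.

\section{Methodology: Certified Stabilizer}\label{sec:method}

\subsection{Two certificates}

The first certificate accounts for Monte Carlo error in the ranking. For a radius $\varepsilon\ge0$ and $0\le k\le p$, let
\[
I_k=\{i:g_i>g_{(k+1)}+2\varepsilon\},\qquad O_k=\{i:g_i<g_{(k)}-2\varepsilon\}.
\]
These are the features that are clearly inside and clearly outside the top $k$. Such comparisons of confidence bounds are standard in top-$k$ identification \citep{Kaly}, and \citet{SM} use a related band to flag near-ties. Put
\[
\cE=\Big\{\max_i|g_i-\eta_i|\le\varepsilon\Big\},\qquad\alpha=\PP(\cE^c).
\]

\begin{lem}\label{lem:cert}
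On $\cE$, the following hold for every $k$.
\begin{enumerate}[(a)]
\item $I_k\subseteq\Top_k$ and $O_k\cap\Top_k=\emptyset$.
\item If $\eta_i>\eta_{(k+1)}+4\varepsilon$, then $i\in I_k$. If $\eta_i<\eta_{(k)}-4\varepsilon$, then $i\in O_k$.
\item The set of the $k$ features with the largest $g_i$ contains both $I_k$ and $\Top_{|I_k|}$.
\end{enumerate}
\end{lem}

The second certificate bounds the cost of replacing all the sizes by $\bar s$. For $0\le\ell\le\bar s$, let
\begin{equation}\label{eq:c}
c(\ell)=\max_{t\in\{0,\dots,p\}}\Big\{1-\frac{\min(\ell,t)}{\bar s}-\frac1M\sum_{m=1}^M\varphi_t(\hat s_m)\Big\},
\end{equation}
with $c(0)=0$ when $\bar s=0$. Under a perfect ranking, this bounds the increase in FDP, over every possible number of signals, for a list of length $\bar s$ known to contain the best $\ell$ features. It is computed from the runs alone.

\subsection{The algorithm and examples}

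\begin{algorithm}[ht]
\caption{Certified Stabilizer}\label{alg}
\textbf{Input:} $M$ runs, a function $g$, a radius $\varepsilon\ge0$ and a tolerance $\lambda\in[0,1]$.
\begin{enumerate}
\item (Consensus.) Let $\ell=|I_{\bar s}|$. If $c(\ell)\le\lambda$, return $R=\hat S^{\stab}$ and set $\hat k=\ell$.
\item (Exchange.) Otherwise draw $J$ uniformly from $\{1,\dots,M\}$ and set $\hat k=\hat s_J$. Start from $\hat S_J$. While the current set contains a member of $O_{\hat k}$ and omits a member of $I_{\hat k}$, replace the lowest-scoring such member of $O_{\hat k}$ by the highest-scoring such member of $I_{\hat k}$. Return the final set $R$.
\end{enumerate}
\end{algorithm}

The number $\hat k\le|R|$ is recorded for the analysis. Taking $\lambda=1$ gives the FDR Stabilizer. The radius can be chosen so that $\alpha$ is at most any prescribed $\alpha_0\in(0,1)$.

\medskip\noindent\textbf{Example 1: bounded scores.}
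Suppose $g_i$ is an average over runs of quantities in $[0,1]$, as the selection frequency is. By Hoeffding's inequality, $\varepsilon=\sqrt{\log(2p/\alpha_0)/(2M)}$ gives $\alpha\le\alpha_0$ for every base procedure.

\medskip\noindent\textbf{Example 2: general scores.}
Under Assumption~\ref{a2}, Markov's inequality gives $\alpha\le2p\exp\{-M^{a\vartheta}(\varepsilon/K_g)^a\}$. This has the form of the last term of $\mathrm{Rem}$, with the unknown gap $\gamma$ replaced by a number that the user chooses. In particular $\varepsilon=K_gM^{-\vartheta}\{\log(2p/\alpha_0)\}^{1/a}$ gives $\alpha\le\alpha_0$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{FDR and power}

A ranking can be useful without separating signals from nulls. It is enough that higher positions are more likely to hold signals. We measure departures from this property as follows.

Let $Q$ be the conditional law, given $\cD$, of $(U^{(1)}_{o_1},\dots,U^{(1)}_{o_p})$. It describes a run after the names of the features have been replaced by their positions. Let $\cG$ be any $\sigma$-field with $\sigma(Q)\subseteq\cG\subseteq\sigma(\cD)$, and put
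\[
h_r=\PP(o_r\in S\mid\cG),\qquad H(k)=\sum_{r\le k}h_r .
\]
No prior is involved, since $S$ is fixed and $o_r$ is random. Let $H^*(k)$ be the sum of the $k$ largest $h_r$. The \emph{ranking regret} is
\[
\omega(k)=H^*(k)-H(k)\ge0 .
\]
It vanishes for all $k$ exactly when $h_1\ge\dots\ge h_p$. The superscript ``cert'' refers to the output $R$ of Algorithm~\ref{alg}, and $\nu=\E[\one\{R\neq\emptyset\}/(|R|\vee1)]$.

\begin{thm}\label{thm:main}
For every base procedure, every $g$, and all $M\ge1$, $\varepsilon\ge0$ and $\lambda\in[0,1]$, the following hold.
\begin{enumerate}[(a)]
\item For every $\cG$ as above,
\begin{align*}
\FDR^{\cert}&\le\FDR^{\base}+\E\frac{\omega(\hat k)}{|R|\vee1}+\lambda+\alpha,\\
\Pow^{\cert}&\ge(1-\lambda)\Pow^{\base}-\frac{\E\,\omega(\hat k)}{s}-\alpha .
\end{align*}
\item In particular,
\begin{align*}
\FDR^{\cert}&\le\FDR^{\base}+\min\{\rho,\sqrt{\rho\nu}\}+\lambda+\alpha,\\
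\Pow^{\cert}&\ge(1-\lambda)\Pow^{\base}-\min\{\rho,\sqrt{\rho/s}\}-\alpha .
\end{align*}
\end{enumerate}
\end{thm}

To compare this with \eqref{eq:scz}, impose Assumptions~\ref{a1} and~\ref{a2} and take $\lambda=\alpha_0=1/(2p)$ in Example~2. By \eqref{eq:rho}, both errors are at most $p(\delta+b)+1/p$. This is below $\mathrm{Rem}$ for every $M$, and involves neither $\gamma$ nor $\kappa$. If every run selects at least $\kappa s$ features, then $\nu\le1/(\kappa s)$ and the ranking errors are at most $\sqrt{p(\delta+b)/(\kappa s)}$. The condition $p(\delta+b)=o(1)$ can thus be weakened to $p(\delta+b)=o(s)$.

\begin{cor}\label{cor:asym}
Along a sequence of problems, suppose that $\limsup\FDR^{\base}\le q$ and $\lambda,\alpha\to0$. Suppose also that either $\rho\to0$, or $\rho/s\to0$ and $\PP(\hat s_1\ge\kappa s)\to1$ for some $\kappa>0$. Then $\limsup\FDR^{\cert}\le q$ and $\liminf(\Pow^{\cert}-\Pow^{\base})\ge0$.
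\end{cor}

The same proof supplies the term missing from \eqref{eq:scz} for the original rule, and sharpens its power bound.

\begin{cor}\label{cor:orig}
Let $\alpha_\gamma=\PP(\max_i|g_i-\eta_i|\ge\gamma/2)$ and compute $\nu$ from $\hat S^{\stab}$. Then
\begin{align*}
\FDR^{\stab}&\le\FDR^{\base}+\E\,c(\bar s)+\min\{\rho,\sqrt{\rho\nu}\}+\alpha_\gamma,\\
\Pow^{\stab}&\ge\Pow^{\base}-\min\{\rho,\sqrt{\rho/s}\}-\alpha_\gamma .
\end{align*}
If no run is empty, then $c(\bar s)\le1-\tilde s/\bar s$, where $\tilde s$ is the harmonic mean of $\hat s_1,\dots,\hat s_M$.
\end{cor}

\subsection{Stability}

With $\varepsilon$ chosen as in the examples, the number of runs governs stability and plays no part in validity. Let $K,K'$ be the sizes of two runs, independent given $\cD$.

\begin{thm}\label{thm:stab}
Condition on the data.
\begin{enumerate}[(a)]
\item On $\cE$, with $k=|R|$,
\[
|R\,\triangle\,\Top_k|\le2\,\#\{i:\eta_{(k)}-4\varepsilon\le\eta_i\le\eta_{(k+1)}+4\varepsilon\}.
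\]
\item Let $k_*=\lceil\E_*K\rceil$ and $c_*=\max_t\{\varphi_t(k_*)-\E_*\varphi_t(K)\}$. Suppose that $\E_*K$ is at distance $d_*>0$ from the integers, that $c_*<\lambda$, and that $\eta_{(k_*)}-\eta_{(k_*+1)}>4\varepsilon$. Then
\[
\PP_*(R\ne\Top_{k_*})\le\PP_*(\cE^c)+2e^{-2Md_*^2/p^2}+p\,e^{-2M(\lambda-c_*)^2}.
\]
\item Suppose that $\lambda=0$ and all gaps between the $\eta_i$ exceed $4\varepsilon$. Then two independent executions of Algorithm~\ref{alg} satisfy
\[
\E_*|R\,\triangle\,R'|\le\E_*|K-K'|+2p\,\PP_*(\cE^c).
\]
\end{enumerate}
\end{thm}

The set $\Top_{k_*}$ in (b) is the deterministic limit in Theorem~2 of SCZ. It is retained whenever its worst-case cost $c_*$ is below the tolerance. In every case, (a) shows that the output is an initial segment of one fixed ranking, apart from near-ties.

\subsection{Lower bounds}

A \emph{black-box rule} maps the records of $M$ runs, possibly with further randomization, to a set $R_M$. Call a problem \emph{ordered} if $T_i^{(m)}=-i$ for all $i,m$ and $S=\{1,\dots,s\}$ with $s<p$. Only the sizes are then random. With $g$ the mean, an ordered problem satisfies Assumptions~\ref{a1} and~\ref{a2} with $\delta=b=0$ and $\gamma=1$.

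\begin{thm}\label{thm:lower}
Fix $q\in(0,1)$.
\begin{enumerate}[(a)]
\item For integers $u\ge2$ and $p>u^2$, there are two ordered problems with the same law of runs, both with $s\ge u$ and $\FDR^{\base}\le q\le\Pow^{\base}$, such that every fixed set has FDP at least $1-u^{-1/2}$ in the first or power at most $u^{-1/2}$ in the second.
\item Fix $p\ge3$. Suppose that, as $M\to\infty$, a black-box rule has $\limsup\FDR\le\FDR^{\base}$ and $\liminf\Pow\ge\Pow^{\base}$ in every ordered problem with $\FDR^{\base}\le q$ and $\Pow^{\base}\ge1-q$. Apply it to runs with $T_i^{(m)}=-i$ whose sizes are independent copies of any $K\in\{1,\dots,p-1\}$. Then $|R_M|\to K$ in law. Hence two independent executions satisfy $\liminf\E|R_M\triangle R_M'|\ge\E|K-K'|$.
\item For integers $1\le x\le s/3$ and $p\ge s+x$, there is a law of runs with $\hat s_m\equiv s$ and distinct $\eta_i$ with the following property. For every fixed set $A$ there is a signal set of size $s$, with $\sqrt{\rho/s}\le x/s$ and $\FDR^{\base}=x/(2s)$, for which $A$ has FDP at least $\FDR^{\base}+x/(4s)$ or power at most $\Pow^{\base}-x/(2s)$.
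\end{enumerate}
\end{thm}

By (a), no black-box rule that converges to a fixed set in these problems can satisfy \eqref{eq:scz}. Replacing $\bar s$ by another average is therefore no remedy. By (b), the disagreement $\E_*|K-K'|$ in Theorem~\ref{thm:stab}(c) is the least that a rule losing nothing in FDR or power can guarantee, for each such law of the sizes. By (c), the square-root terms in Theorem~\ref{thm:main}(b) are optimal up to a factor of four among rules that have a deterministic limit when the size is constant.

\subsection{Weak signals}

When signals are weak, $\rho$ is of order $p$ and bounds based on counting misordered pairs say nothing. Theorem~\ref{thm:main}(a) still applies. The next condition is of the kind used in ranking and selection by \citet{Eaton}.

\begin{assumption}\label{a3}
The data consist of one block per feature and have a density $f$ with respect to a permutation-invariant measure. Permuting the blocks permutes the conditional law of the records in the same way. The $\eta_i$ are distinct almost everywhere. Finally, $f(z)\ge f(z^{ij})$ whenever $i\in S$, $j\in N$ and $\eta_i(z)>\eta_j(z)$, where $z^{ij}$ is $z$ with blocks $i$ and $j$ exchanged.
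\end{assumption}

\begin{cor}\label{cor:mlr}
Under Assumption~\ref{a3}, for every $p$ and $M$,
\[
\FDR^{\cert}\le\FDR^{\base}+\lambda+\alpha,\qquad
\Pow^{\cert}\ge(1-\lambda)\Pow^{\base}-\alpha .
\]
\end{cor}

Assumption~\ref{a3} holds in the model of Proposition~\ref{prop:counter} with arbitrary positive signal means. There $\eta_i=Z_i/\sqrt2$ and $\log\{f(z)/f(z^{ij})\}=2\theta_i(z_i-z_j)$. It also holds for $Z\sim N(\theta,I)$ with arbitrary $\theta$ and the knockoff statistics $T_i^{(m)}=|Z_i|-|Z_i^{(m)}|$, where $Z^{(m)}\sim N(0,I)$ and $g$ is the mean. Here the blocks are the $|Z_i|$, and the likelihood ratio $e^{-\theta_i^2/2}\cosh(\theta_iz)$ increases in $z\ge0$.

We next show that stabilization can strictly improve both criteria.

\begin{assumption}\label{a4}
There are random variables $\zeta\in\{0,1\}$ and $V\in(0,1)$ such that $V$ has no atoms and $\PP(\zeta=1\mid V)=w(V)$ for a strictly increasing $w$. For each fixed $L$, as $p\to\infty$, the empirical law over $i$ of
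\[
(\one\{i\in S\},\one\{i\in\hat S_1\},\dots,\one\{i\in\hat S_L\})
\]
converges in probability to the law of $(\zeta,b_1,\dots,b_L)$, where the $b_m$ are independent Bernoulli$(V)$ variables given $(\zeta,V)$.
\end{assumption}

\begin{thm}\label{thm:gain}
Let Assumption~\ref{a4} hold and let $g$ be the selection frequency. Choose $v_*$ with $\PP(V>v_*)=\E V$. Then $\Gamma=\E[\zeta(\one\{V>v_*\}-V)]$ is positive. If $\varepsilon,\alpha\to0$ as $p\to\infty$, then for any $\lambda$,
\[
\FDR^{\cert}-\FDR^{\base}\to-\frac{\Gamma}{\E V},\qquad
\Pow^{\cert}-\Pow^{\base}\to\frac{\Gamma}{\E\zeta}.
\]
The original FDR Stabilizer has the same limits whenever $M\to\infty$. For each fixed $M\ge3$ it has these limits with $\Gamma$ replaced by some $\Gamma_M>0$.
\end{thm}

By Example~1, $\varepsilon,\alpha\to0$ can be arranged as soon as $M/\log p\to\infty$.

We verify Assumption~\ref{a4} for Model-X knockoffs. Let $Y=X\beta+\epsilon$, where $X$ is $n\times p$ with independent $N(0,1/n)$ entries, $n/p\to d\in(0,\infty)$, and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$ with $\sigma>0$. The entries of $\beta$ are uniformly bounded, their empirical law converges to that of $B$, and $s/p\to\PP(B\ne0)\in(0,1)$, where $S$ is the support of $\beta$. Run $m$ draws an independent copy $\tilde X^{(m)}$ of $X$ and computes
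\[
\hat\beta^{(m)}=\arg\min_{x\in\mathbb R^{2p}}\ \tfrac12\|Y-[X,\tilde X^{(m)}]x\|^2+\Lambda\|x\|_1,\qquad
T_i^{(m)}=|\hat\beta_i^{(m)}|-|\hat\beta_{p+i}^{(m)}|,
\]
for a fixed $\Lambda>0$. It selects $\{i:T_i^{(m)}\ge\hat t_m\}$. The threshold $\hat t_m$ is the smallest nonzero $t\in\{|T_i^{(m)}|\}$ with $1+\#\{i:T_i^{(m)}\le-t\}\le q\,\#\{i:T_i^{(m)}\ge t\}$, or $\infty$ if there is none.

\begin{prop}\label{prop:lasso}
In this model, Assumption~\ref{a4} holds whenever $\hat t_1$ converges in probability to a constant in $(0,\infty)$. There is $q_0>0$, depending on $(B,d,\sigma,\Lambda)$, such that this is the case for every $q\in(0,q_0)$ outside a countable set.
\end{prop}

A single run in this regime was analyzed by \citet{Weinstein} and \citet{WJ}. Our proof splits the effective noise into a part shared by all runs and a part specific to each. \citet{Takahashi} derived such a decomposition by the non-rigorous replica method.

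\section{Discussion}\label{sec:discussion}

Stabilizing the order of the features and stabilizing the length of the list have different costs. The first costs at most the ranking regret, which can be zero even when signals and nulls overlap heavily. The second can destroy FDR control under a perfect ranking, but its cost can be bounded from the runs before it is incurred.

The results have limits. The radius $\varepsilon$ requires a concentration bound, although this is automatic for bounded scores. When $M$ is small, few exchanges are certified and the output stays close to one run. Proposition~\ref{prop:lasso} concerns independent Gaussian covariates, and we do not know which correlated designs satisfy Assumption~\ref{a4}. We have not studied the method numerically.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:counter}}

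We have $\eta_i=\mu_i=Z_i/\sqrt2$, so we may take $b=0$. Given the data, $\sqrt M(g_i-\eta_i)\sim N(0,1/2)$, so Assumption~\ref{a2} holds with $a=K_g=2$. For $i\in N$ and $j\in S$, $Z_j-Z_i\sim N(\log p,1)$. Hence we may take $\delta=1-\Phi(\log p)$, and
\[
\PP(\gamma<1)\le p^2\{1-\Phi(\log p-\sqrt2)\}=o(1/p).
\]
It follows that $p\delta\to0$ and $\E\,\mathrm{Rem}\to0$.

Unconditionally, $T^{(m)}\sim N(\theta/\sqrt2,\Sigma)$. BH controls the FDR for one-sided tests of Gaussian means with nonnegative correlations \citep{BY}, so $\FDR^{\base}\le q$. With probability tending to one, every signal has $p$-value at most $q/p$. Thus $\Pow^{\base}\to1$.

Write $Z_i=\theta_i+(W+\xi_i)/\sqrt2$ and $Z_i^{(m)}=(W_m+\xi_{mi})/\sqrt2$ with independent standard normal variables. Then
\[
T_i^{(m)}\ge(W+W_m)/2+(\xi_i+\xi_{mi})/2 .
\]
Let $z=\Phi^{-1}(1-q/3)$. Suppose that $W+W_m\ge2z$ and that $\xi_i+\xi_{mi}>0$ for at least $p/3$ indices $i$. Then at least $p/3$ of the $p$-values are at most $q/3$, so $\hat s_m\ge p/3$. By the law of large numbers and Markov's inequality, the fraction of runs that fail the second condition is $o_P(1)$. The fraction that meet the first is $1-\Phi(2z-W)+o_P(1)$. Therefore
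\[
\bar s/p\ge\{1-\Phi(2z-W)\}/3-o_P(1).
\]
The first term is positive and its law does not depend on $p$. Hence $s/\bar s\to0$ in probability. The FDP of $\hat S^{\stab}$ is at least $1-s/\bar s$ when $\bar s\ge1$, so it tends to one. \qed

\section{Proofs of the FDR and power bounds}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
On $\cE$, $|g_{(r)}-\eta_{(r)}|\le\varepsilon$ for $1\le r\le p$. If $i\in I_k$, then $\eta_i>g_{(k+1)}+\varepsilon\ge\eta_{(k+1)}$, so $i\in\Top_k$. If $\eta_i>\eta_{(k+1)}+4\varepsilon$, then $g_i>\eta_{(k+1)}+3\varepsilon\ge g_{(k+1)}+2\varepsilon$. The statements about $O_k$ are symmetric. This proves (a) and (b).

The set in (c) contains $I_k$ by definition. A feature $j$ outside it has $\eta_j\le g_{(k+1)}+\varepsilon<\eta_i$ for every $i\in I_k$. Hence $j\notin\Top_{|I_k|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a set $A$ of features, put
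\[
h(A)=\sum_{r:o_r\in A}h_r,\qquad F(A)=\frac{|A|-h(A)}{|A|\vee1}.
\]
Since $0\le h_r\le1$ and $\sum_rh_r=s$, both $F(A)$ and $h(A)/s$ lie in $[0,1]$.

\emph{Step 1: replacing the labels by $h$.}
Algorithm~\ref{alg} treats the names of the features symmetrically. The conditional law of $\{r:o_r\in R\}$ given $\cD$ is therefore a function of $Q$. For any function $\psi$ on $\{0,\dots,p\}$, the variable $P_r=\E_*[\psi(|R|)\one\{o_r\in R\}]$ is then $\cG$-measurable, and
\[
\E[\psi(|R|)\,|R\cap S|]=\sum_r\E[\one\{o_r\in S\}P_r]=\sum_r\E[h_rP_r]=\E[\psi(|R|)h(R)].
\]
Hence $\FDR^{\cert}=\E F(R)$ and $\Pow^{\cert}=\E h(R)/s$. The same identities hold for each $\hat S_m$.

\emph{Step 2: the consensus step.}
Let $h_1^*\ge\dots\ge h_p^*$ be the sorted $h_r$, with $h_0^*=1$ and $h_{p+1}^*=0$. The weights $w_t=h_t^*-h_{t+1}^*$, $0\le t\le p$, are nonnegative and sum to one, and
\[
H^*(k)=\sum_{t=0}^pw_t\min(k,t).
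\]
This formula extends $H^*$ to a concave nondecreasing function on $[0,\infty)$ that vanishes at zero. Since $h(\hat S_m)\le H^*(\hat s_m)$, we have $F(\hat S_m)\ge\sum_tw_t\varphi_t(\hat s_m)$, also when $\hat s_m=0$.

Suppose that $\bar s\ge1$, and let $A$ be any set with $|A|=\bar s$ and $h(A)\ge H(\ell)$ for some $\ell\le\bar s$. By \eqref{eq:c},
\begin{equation}\label{eq:consF}
F(A)\le\sum_tw_t\Big\{1-\frac{\min(\ell,t)}{\bar s}\Big\}+\frac{\omega(\ell)}{\bar s}
\le\frac1M\sum_mF(\hat S_m)+c(\ell)+\frac{\omega(\ell)}{\bar s}.
\end{equation}
By concavity, monotonicity and Jensen's inequality,
\begin{equation}\label{eq:consH}
h(A)\ge H^*(\ell)-\omega(\ell)\ge\frac{\ell}{\bar s}H^*(\bar s)-\omega(\ell)
\ge\frac{\ell}{\bar s}\cdot\frac1M\sum_mh(\hat S_m)-\omega(\ell).
\end{equation}
On $\cE$, Lemma~\ref{lem:cert}(c) allows us to take $A=\hat S^{\stab}$ and $\ell=|I_{\bar s}|$. When the consensus step is used, $c(\ell)\le\lambda$, and the term $t=p$ in \eqref{eq:c} gives $\ell/\bar s\ge1-\lambda$. If $\bar s=0$, then $R$ and all the $\hat S_m$ are empty, so nothing is lost.

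\emph{Step 3: the exchange step.}
Write $k=\hat s_J$, and let $I$ and $O$ be the sets of features added and removed. They have the same size. On $\cE$, Lemma~\ref{lem:cert}(a) gives $I\subseteq\Top_k$ and $O\cap\Top_k=\emptyset$. The set $(\Top_k\setminus I)\cup O$ has $k$ elements, so $H(k)-h(I)+h(O)\le H^*(k)$. Since $|R|=k$ and $h(R)=h(\hat S_J)+h(I)-h(O)$,
\[
h(R)\ge h(\hat S_J)-\omega(k),\qquad F(R)\le F(\hat S_J)+\frac{\omega(k)}{k\vee1}.
\]

\emph{Step 4: part (a).}
The event $\cE$ and the choice between the two steps are determined by the data and the runs, and $J$ is independent of these. Let $\E'$ denote expectation given the data and the runs. On $\cE$, Steps 2 and 3 give
\begin{align*}
\E'F(R)&\le\frac1M\sum_mF(\hat S_m)+\lambda+\E'\frac{\omega(\hat k)}{|R|\vee1},\\
\E'\frac{h(R)}s&\ge\frac{1-\lambda}M\sum_m\frac{h(\hat S_m)}s-\E'\frac{\omega(\hat k)}s .
\end{align*}
Off $\cE$, each inequality fails by at most one. Taking expectations and using Step 1 proves (a).

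\emph{Step 5: part (b).}
Take $\cG=\sigma(\cD)$. Then $H(k)=|\Top_k\cap S|$ and $H^*(k)=\min(k,s)$, so $\omega=\omega(k)$ is an integer in $[0,k]$. Each of the $k-H(k)$ nulls in $\Top_k$ precedes each of the $s-H(k)$ signals outside it. Hence
\[
\omega\,(\omega+|s-k|)\le D .
\]
In particular $\omega\le\min\{D,\sqrt D\}$. By Jensen's inequality, $\E\,\omega(\hat k)/s\le\min\{\rho,\sqrt{\rho/s}\}$.

For $k\ge1$ we have $\omega+|s-k|\ge\omega+(\omega/k)(s-k)=\omega s/k$. Thus $\omega\le\omega^2\le Dk/s$. Since $\hat k\le|R|$ and $\omega(0)=0$,
\[
\frac{\omega(\hat k)}{|R|\vee1}\le\min\Big\{\frac Ds,\ \sqrt{\frac Ds\cdot\frac{\one\{R\ne\emptyset\}}{|R|\vee1}}\Big\}.
\]
By the Cauchy--Schwarz inequality, the expectation is at most $\min\{\rho,\sqrt{\rho\nu}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Everything follows from Theorem~\ref{thm:main}(b) except the FDR claim in the second case. If $\bar s<\kappa s/2$, then at least half of the runs have $\hat s_m<\kappa s$. Markov's inequality gives $\PP(|R|<\kappa s/2)\le3\PP(\hat s_1<\kappa s)\to0$. With $\cG=\sigma(\cD)$ we have $\omega(\hat k)\le\min\{|R|,\sqrt D\}$, so
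\[
\E\frac{\omega(\hat k)}{|R|\vee1}\le\PP(|R|<\kappa s/2)+\frac2\kappa\sqrt{\rho/s}\to0 .
\]
Now apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
If $\max_i|g_i-\eta_i|<\gamma/2$, then $g$ and $\eta$ order every null--signal pair in the same way. The two rankings then give the same sequence of null and signal labels, so $|\hat S^{\stab}\cap S|=|\Top_{\bar s}\cap S|$. Apply \eqref{eq:consF} and \eqref{eq:consH} with $\cG=\sigma(\cD)$ and $\ell=\bar s$, and conclude as in Steps 4 and 5.

For the last claim, the terms of \eqref{eq:c} with $t>\bar s$ are nonpositive. For $t\le\bar s$ the term equals
\[
\frac1M\sum_m\min\Big(1,\frac t{\hat s_m}\Big)-\frac t{\bar s}\le\min\Big(1,\frac t{\tilde s}\Big)-\frac t{\bar s}\le1-\frac{\tilde s}{\bar s},
\]
where the last step uses $\tilde s\le\bar s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}

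(a) After the consensus step, $I_k\subseteq R$. The exchange step stops only when $I_k\subseteq R$ or $O_k\cap R=\emptyset$. In the first case $\Top_k\setminus R\subseteq\Top_k\setminus I_k$. In the second, $R\setminus\Top_k$ avoids both $\Top_k$ and $O_k$. By Lemma~\ref{lem:cert}(b), in either case the set difference in question lies in the stated band. Finally, $|R\triangle\Top_k|=2|\Top_k\setminus R|=2|R\setminus\Top_k|$.

(b) Hoeffding's inequality gives $\PP_*(\bar s\ne k_*)\le2e^{-2Md_*^2/p^2}$. It also shows that, outside an event of probability $p\,e^{-2M(\lambda-c_*)^2}$,
\[
\frac1M\sum_m\varphi_t(\hat s_m)\ge\E_*\varphi_t(K)-(\lambda-c_*)\quad\text{for all }t,
\]
the case $t=p$ being trivial. On $\cE$, the gap condition and Lemma~\ref{lem:cert} give $I_{k_*}=\Top_{k_*}$. When all three events hold, $\ell=\bar s=k_*$ and $c(\ell)\le\lambda$. The consensus step then returns $\Top_{k_*}$.

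(c) Suppose the consensus step is used with $\lambda=0$ and $\bar s\ge1$. In \eqref{eq:c}, the term $t=p$ forces $\ell=\bar s$, and $t=0$ forces every run to be nonempty. The term $t=1$ then gives $M^{-1}\sum_m1/\hat s_m\le1/\bar s$. By the inequality between the harmonic and arithmetic means, all sizes are equal. They are also equal when $\bar s=0$. So if $J$ is drawn in both steps, we always have $|R|=\hat s_J$. By (a), $R=\Top_{\hat s_J}$ on $\cE$. The claim follows because $|\Top_k\triangle\Top_{k'}|=|k-k'|$ and $\hat s_J$ has the law of $K$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

(a) Let the data be constant. Let $\hat s_m=u$ with probability $1-q$ and $\hat s_m=u^2$ otherwise. Take $s=u$ in the first problem, where $\FDR^{\base}\le q$ and $\Pow^{\base}=1$. Take $s=u^2$ in the second, where $\FDR^{\base}=0$ and $\Pow^{\base}\ge q$. A set with at least $u^{3/2}$ elements has FDP at least $1-u^{-1/2}$ in the first problem. Any smaller set has power at most $u^{-1/2}$ in the second.

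(b) Let $K^\circ$ be a subsequential limit in law of $|R_M|$. For $1\le s\le p-1$, consider the ordered problem whose data are one coin with probability $q$ of heads. Given heads, the sizes are independent copies of $K$. Given tails, they all equal $s$. Then
\[
\FDR^{\base}=q\,\E\varphi_s(K),\qquad \Pow^{\base}=1-q+q\,\E\min(K,s)/s .
\]
A set of size $k$ has FDP at least $\varphi_s(k)$ and contains at most $\min(k,s)$ signals. Given tails, no rule does better than the base procedure. The hypothesis therefore yields
\[
\E\varphi_s(K^\circ)\le\E\varphi_s(K),\qquad A_s:=\E\min(K^\circ,s)-\E\min(K,s)\ge0 .
\]
As $K\ge1$, we have $A_1=0$. As $K\le p-1$, the same formula at $s=p$ gives $A_p=A_{p-1}+\PP(K^\circ=p)\ge0$. Put $v_r=1/\{r(r-1)\}$, so that $\varphi_1(k)=\sum_{r=2}^kv_r$. Since $A_r-A_{r-1}=\PP(K^\circ\ge r)-\PP(K\ge r)$, summation by parts gives
\[
0\ge\E\varphi_1(K^\circ)-\E\varphi_1(K)=\sum_{r=2}^{p-1}(v_r-v_{r+1})A_r+v_pA_p .
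\]
All the coefficients are positive. Hence every $A_r$ is zero, and $K^\circ$ has the law of $K$. The last claim follows from $|R_M\triangle R_M'|\ge\big||R_M|-|R_M'|\big|$.

(c) Let the data be constant, and let $C_0=\{1,\dots,s-x\}$ and $C_1=\{s-x+1,\dots,s+x\}$. A run selects $C_0$ together with a uniformly random $x$-subset of $C_1$. Set $T_i^{(m)}=2\cdot\one\{i\in\hat S_m\}-i/p$ and let $g$ be the mean. Then $\eta_i$ is strictly decreasing in $i$. If $S$ consists of $C_0$ and any $x$ members of $C_1$, then $D\le x^2$ and $\FDR^{\base}=1-\Pow^{\base}=x/(2s)$.

If $|A\cap C_1|\le x$, choose the $x$ nulls of $C_1$ to cover $A\cap C_1$. The power of $A$ is then at most $1-x/s$. Otherwise choose them inside $A\cap C_1$. The FDP of $A$ is then at least $x/(s+x)\ge3x/(4s)$. \qed

\section{Proofs for weak signals}

\begin{proof}[Proof of Corollary~\ref{cor:mlr}]
Let $\cG$ consist of the events that are invariant under permutations of the blocks. Permuting the blocks permutes $\eta$ and leaves $Q$ unchanged, so $Q$ is $\cG$-measurable up to a null set. Fix $r<r'$, $G\in\cG$, $i\in S$ and $j\in N$. The map $z\mapsto z^{ij}$ preserves the dominating measure. It carries $G\cap\{o_r=i,o_{r'}=j\}$ onto $G\cap\{o_r=j,o_{r'}=i\}$, up to null sets, and does not increase $f$ on the former. Summing over $i$ and $j$ gives
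\[
\PP(G,\ o_r\in S,\ o_{r'}\in N)\ge\PP(G,\ o_r\in N,\ o_{r'}\in S).
\]
Thus $h_r\ge h_{r'}$ almost surely, and $\omega\equiv0$. Apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Since $\one\{V>v_*\}-V$ has mean zero,
\[
\Gamma=\E\big[\{w(V)-w(v_*)\}\{\one\{V>v_*\}-V\}\big].
\]
The integrand is positive whenever $V\ne v_*$, so $\Gamma>0$.

Write $\zeta_i=\one\{i\in S\}$, and note that $\eta_i=\PP_*(i\in\hat S_1)$. For any function $f$ on $\{0,1\}$ and any $L\ge0$, conditional independence of the runs and bounded convergence give
\[
\frac1p\sum_if(\zeta_i)\eta_i^L=\E_*\Big[\frac1p\sum_if(\zeta_i)\prod_{m\le L}\one\{i\in\hat S_m\}\Big]\to\E[f(\zeta)V^L]
\]
in mean. By the method of moments, the empirical law of $(\zeta_i,\eta_i)$ converges weakly, in probability, to that of $(\zeta,V)$.

Assumption~\ref{a4} with $L=1$ gives $s/p\to\E\zeta$, and $\hat s_1/p\to\E V$ and $|\hat S_1\cap S|/p\to\E\zeta V$ in mean. Hence $\bar s/p$, $\hat s_J/p$ and $k/p$, where $k=|R|$, all tend to $\E V$ in probability. The sets $\Top_k$ and $\{i:\eta_i>v_*\}$ are nested and their sizes differ by $o_P(p)$. Since $V$ has no atoms, the empirical distribution function of the $\eta_i$ converges uniformly to a continuous limit. The band in Theorem~\ref{thm:stab}(a) has length at most $8\varepsilon$, so it holds $o_P(p)$ features. As $\alpha\to0$, we obtain
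\[
|R\cap S|/p\to\E[\zeta\one\{V>v_*\}]=\E\zeta V+\Gamma
\]
in probability. Dividing by $|R|/p$ and by $s/p$, and using bounded convergence, gives the two limits.

For $\hat S^{\stab}$ with $M\to\infty$, we have $\E|g_i-\eta_i|\le1/(2\sqrt M)$. So the empirical law of $(\zeta_i,g_i)$ also tends to that of $(\zeta,V)$, and we compare $\hat S^{\stab}$ with $\{i:g_i>v_*\}$ in the same way.

For fixed $M$, the empirical law of $(\zeta_i,g_i)$ tends to that of $(\zeta,\hat V)$, where $\hat V=M^{-1}\sum_{m\le M}b_m$. Every value in $\{0,1/M,\dots,1\}$ has positive probability. The binomial family has a strictly monotone likelihood ratio and $V$ is not constant, so $w_M(v)=\E[w(V)\mid\hat V=v]$ is strictly increasing. Choose a value $v_M$ in this set and a function $\Psi$ with values in $[0,1]$, equal to one above $v_M$ and zero below, such that $\E\Psi(\hat V)=\E V$. Because ties are broken uniformly, $|\hat S^{\stab}\cap S|/p\to\E[\zeta\Psi(\hat V)]$. Since $\E\zeta\hat V=\E\zeta V$ and $\E\hat V=\E V$, the gain over one run is
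\[
\Gamma_M=\E\big[\{w_M(\hat V)-w_M(v_M)\}\{\Psi(\hat V)-\hat V\}\big].
\]
The integrand is nonnegative, and it is positive when $\hat V\notin\{0,v_M,1\}$. For $M\ge3$ this event has positive probability.
\end{proof}

The proof of Proposition~\ref{prop:lasso} uses two published results on approximate message passing. Let $A$ be $n\times P$ with independent $N(0,1/n)$ entries and $P/n\to\varrho\in(0,\infty)$. Let $Y=A\beta^\circ+\epsilon$ with Gaussian noise as above and $\beta^\circ$ uniformly bounded. Each column $i$ has a nonrandom type $a_i$ in a finite set, and the empirical law of $(\beta_i^\circ,a_i)$ converges to that of $(B^\circ,a^\circ)$. Given Lipschitz maps $f_u(\cdot,a):\mathbb R^L\to\mathbb R^L$, start from $x^0=0\in\mathbb R^{P\times L}$ and $z^0=Y1_L^\top$, and iterate
\begin{equation}\label{eq:amp}
v^u=x^u+A^\top z^u,\qquad x_i^{u+1}=f_u(v_i^u,a_i),\qquad
z^{u+1}=Y1_L^\top-Ax^{u+1}+z^uJ_u^\top .
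\end{equation}
Here $1_L$ is the vector of ones, the subscript $i$ denotes a row, and $J_u$ is $1/n$ times the sum over $i$ of the Jacobians of $f_u(\cdot,a_i)$ at $v_i^u$.

\medskip\noindent\textbf{Fact A} (state evolution with matrix iterates; \citealp{JM}; \citealp[Section~3]{GB}).
For each fixed $u$, the empirical law of $(a_i,v_i^u)$ converges weakly, in probability, to that of $(a^\circ,B^\circ1_L+G^u)$. The vector $G^u\sim N(0,C_u)$ is independent of $(B^\circ,a^\circ)$, and
\[
C_0=\{\sigma^2+\varrho\,\E(B^\circ)^2\}1_L1_L^\top,\qquad
C_{u+1}=\sigma^21_L1_L^\top+\varrho\,\E[ee^\top],
\]
where $e=f_u(B^\circ1_L+G^u,a^\circ)-B^\circ1_L$.

\medskip\noindent\textbf{Fact B} (\citealp[Proposition~1.3 and Theorem~1.8]{BM}).
Let $L=1$, $\PP(B^\circ\ne0)>0$ and $\tau_u^2=C_u$, and write $\soft(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. For each $\Lambda>0$ there is $a_\Lambda>0$ such that the choice $f_u=\soft(\cdot\,;\theta_u)$ with $\theta_u=a_\Lambda\tau_u$ gives $\tau_u\to\tau\in(0,\infty)$ and
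\[
\lim_{u\to\infty}\lim_{P\to\infty}\|x^u-\hat\beta\|^2/P=0\quad\text{almost surely},
\]
where $\hat\beta$ is the Lasso estimate with penalty $\Lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:lasso}]
\emph{Step 1: $L$ runs as one iteration.}
Let $\theta_u\to\theta$ and $\tau_u\to\tau$ be given by Fact B for the design $[X,\tilde X^{(1)}]$. Take $A=[X,\tilde X^{(1)},\dots,\tilde X^{(L)}]$ and $\beta^\circ=(\beta,0)$. The types are signal, null, and knockoff of run $m$, for $1\le m\le L$. On the columns of $X$, let $f_u$ apply $\soft(\cdot\,;\theta_u)$ to all $L$ coordinates. On the columns of $\tilde X^{(m)}$, let it do so to coordinate $m$ and set the others to zero. The Jacobians are diagonal. Hence column $m$ of \eqref{eq:amp} is exactly the iteration of Fact B for run $m$.

By Fact A, $C_u$ has diagonal entries $\tau_u^2$ and a common off-diagonal entry $\chi_u$. They satisfy $\chi_0=\tau_0^2$ and
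\[
\tau_{u+1}^2=\sigma^2+d^{-1}\{\E e_1^2+\E\soft(\tau_uG;\theta_u)^2\},\qquad
\chi_{u+1}=\sigma^2+d^{-1}\E e_1e_2,
\]
where $e_m=\soft(B+G_m^u;\theta_u)-B$ and $G\sim N(0,1)$. These recursions do not depend on $L$. If $\chi_u\ge0$, then $e_1$ and $e_2$ are independent and identically distributed given $B$ and the common Gaussian component. So $0\le\E e_1e_2\le\E e_1^2$. By induction,
\[
\sigma^2\le\chi_{u+1}\le\tau_{u+1}^2-d^{-1}\E\soft(\tau_uG;\theta_u)^2 .
\]
Along a subsequence of $u$, which we fix once for all $L$, it follows that $\chi_u\to\chi$ with $0<\chi<\tau^2$.

\emph{Step 2: the joint limit of the statistics.}
Let $G_0,G_m,G_m'$ be independent standard normal variables, independent of $B$. Put $Z=B+\sqrt\chi\,G_0$ and $\tilde\tau=\sqrt{\tau^2-\chi}$. Let $p\to\infty$, and then $u\to\infty$ along the subsequence. By Fact B, replacing the iterates by the Lasso estimates changes the empirical average of any bounded Lipschitz function by a vanishing amount. Hence the empirical law of $(\one\{i\in S\},\hat\beta_i^{(1)},\dots,\hat\beta_i^{(L)})$, $i\le p$, converges in probability to the law of
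\[
\big(\one\{B\ne0\},\ \soft(Z+\tilde\tau G_1;\theta),\dots,\soft(Z+\tilde\tau G_L;\theta)\big).
\]
Likewise, for each $m$ the empirical law of the $\hat\beta^{(m)}_{p+i}$ converges to that of $\soft(\tau G_m';\theta)$.

The Lasso solutions are almost surely unique. Permuting the columns of each $\tilde X^{(m)}$ by an independent uniform permutation therefore permutes the corresponding knockoff coefficients, fixes all other coefficients, and preserves the joint law. If arrays with convergent empirical laws are matched by independent uniform permutations, their joint empirical law converges to the product. Indeed, the average of a product of bounded functions has conditional mean equal to the product of the averages, and conditional variance $O(1/p)$. Thus the empirical law of $(\one\{i\in S\},T_i^{(1)},\dots,T_i^{(L)})$ converges to that of $(\one\{B\ne0\},W_1,\dots,W_L)$, where
\[
W_m=|\soft(Z+\tilde\tau G_m;\theta)|-|\soft(\tau G_m';\theta)| .
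\]
The law of $W_m$ has full support and no atom other than zero.

\emph{Step 3: Assumption~\ref{a4}.}
Suppose $\hat t_1\to t_*\in(0,\infty)$ in probability. The same then holds for each $\hat t_m$. By Step 2, the convergence in Assumption~\ref{a4} holds with $\zeta=\one\{B\ne0\}$ and $b_m=\one\{W_m\ge t_*\}$. Given $(B,Z)$, the $b_m$ are independent with success probability $V=\psi(|Z|)$, where
\[
\psi(z)=\PP\big(|z+\tilde\tau G_1|\ge\theta+t_*+|\soft(\tau G_1';\theta)|\big).
\]
As $\tilde\tau>0$, the function $\psi$ is continuous and strictly increasing on $[0,\infty)$, with values in $(0,1)$. As $\chi>0$, neither $|Z|$ nor $V$ has atoms. The odds of $\zeta=1$ given $|Z|=z$ are
\[
\E\big[\one\{B\ne0\}\,e^{-B^2/(2\chi)}\cosh(Bz/\chi)\big]\big/\PP(B=0),
\]
which is strictly increasing in $z\ge0$. This verifies Assumption~\ref{a4}.

\emph{Step 4: convergence of the threshold.}
Let $q_0=\PP(W_1<0)>0$ and $F_0(t)=\PP(W_1\le-t)/\PP(W_1\ge t)$. The function $F_0$ is continuous on $(0,\infty)$. Choose $b_0>0$ with $\PP(|B|\ge b_0)>0$. With $\bar\Phi=1-\Phi$,
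\[
F_0(t)\le\frac{2\bar\Phi\{(\theta+t)/\tau\}}{\PP(\tau|G_1'|\le\theta)\,\PP(|B|\ge b_0)\,\bar\Phi\{(\theta+t-b_0)/\tau\}}\to0\qquad(t\to\infty).
\]
For $q<q_0$, choose $t_0>0$ with $\PP(W_1\le-t_0)>q$. Then $F_0>q$ on $(0,t_0]$, so $t(q)=\min\{t>0:F_0(t)\le q\}$ lies in $(t_0,\infty)$. The function $t(\cdot)$ is monotone, and hence continuous outside a countable set. Let $q$ be a point of continuity.

With probability tending to one, $\#\{i:T_i^{(1)}\le-t_0\}>qp$, which excludes all thresholds in $(0,t_0]$. On compact subsets of $(0,\infty)$, the empirical ratio that defines $\hat t_1$ converges uniformly in probability to $F_0$. Hence $\hat t_1\ge t(q)-o_P(1)$. For each $q'<q$ we have $F_0(t(q'))<q$. Since $W_1$ has full support, this gives $\hat t_1\le t(q')+o_P(1)$. Letting $q'\uparrow q$ shows that $\hat t_1\to t(q)$ in probability.
\end{proof}

\end{document}
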